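\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Hy}[1]{$\mathbf{(H_{#1})}$}

\begin{document}

\title{On the orthogonal martingale in optimal control of forward backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existence theorems for controlled forward-backward stochastic differential equations allow the backward equation to contain a martingale $M$ orthogonal to the Brownian motion. We show that $M$ can be indispensable, and that an arbitrarily small deterministic change of the cost removes it. We consider coupled multidimensional systems with bounded Lipschitz data that do not depend on $Z$, and with a smooth nondegenerate diffusion coefficient $\sigma(t,x)$. We add to the running cost a term linear in $Z$, whose coefficient is a Weierstrass function of time with H\"older exponent $\beta$ and any nonzero amplitude. If $\beta<1/2$, then a strict optimal control exists in the weak formulation, and every optimal relaxed control has $M=0$. No convexity, monotonicity or additional noise is needed. For each $\beta\in(1/2,1)$ the statement fails. The proof rests on a gradient estimate for diffusions whose covariance is nondegenerate only after integration in time.
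\end{abstract}

\section{Introduction}

This paper concerns the process $M$ in the controlled forward-backward stochastic differential equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{l}
dX_t=b(t,X_t,Y_t,U_t)\,dt+\sigma(t,X_t)\,dW_t,\\
-dY_t=h(t,X_t,Y_t,U_t)\,dt-Z_t\,dW_t-dM_t,\\
X_0=x_0,\qquad Y_T=\varphi(X_T).
\end{array}\right.
\end{equation}
Here $X$, $Y$, $W$ take values in $\R^d$, $\R^k$, $\R^m$, and the martingale $M$ is orthogonal to the Brownian motion $W$. The controller minimizes
\begin{equation}\label{COST}
J=E\Big[\psi(X_T)+g(Y_0)+\int_0^T\big(l(t,X_t,Y_t,U_t)+\zeta(t):Z_t\big)\,dt\Big],
\end{equation}
where $\zeta:Z=\mathrm{tr}(\zeta Z^*)$. We call the deterministic function $\zeta$ the price of $Z$. For $\zeta=0$ this is the problem of Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}, with a diffusion coefficient depending on $(t,x)$ only.

The term $M$ is a common feature of the existence theory. It appears in the compactness approach of \cite{BGM2,BKMT}, because a weak limit of controls may generate more than the Brownian filtration. It also appears in Buckdahn et al.\ \cite{BLRT} and Bahlali et al.\ \cite{BKMM}, where $Y$ is scalar, the cost is $Y_0$ and an HJB equation is available. All these papers obtain strict controls from a convexity condition. For linear equations with convex costs, optimal controls adapted to $W$ were found in \cite{BGM1}. When $Y$ is multidimensional the usual dynamic programming principle fails, see \cite{KMZ}. In contract theory, Kr\v{s}ek and Possama\"{\i} \cite{KP} obtain existence through randomization, and Huang and Touzi \cite{HT} give a nonconcave problem with no optimal contract. Wang and Zhang \cite{WZ} give classical control problems that have a weak optimal control but no strong one.

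We ask whether an optimal control really needs $M$ and, if so, whether this need survives small perturbations of the problem. To our knowledge the second question has not been studied.

In the first part we show that $M$ can be needed. In a scalar decoupled problem with smooth data and $X=W$, every optimal control tosses a coin at a fixed time. When that time is $0$ there is no optimal relaxed control at all, so the existence theorem of \cite{BKMT} for decoupled systems needs a further hypothesis. The need for $M$ survives any small price $\zeta$ that vanishes to an order $\beta>1/2$ at the time of the toss.

The second part contains the main result, which is that a rougher price removes $M$. Suppose that the data are bounded and Lipschitz, and that $\sigma$ is nondegenerate, $C^2$ in $x$ with bounded derivatives and $1/2$-H\"older in $t$. Take $\zeta=\varepsilon\rho$, where $\rho$ is the Weierstrass function \eqref{rho} with exponent $\beta<1/2$. Then, for every $\varepsilon\ne0$, a strict optimal control exists, and every relaxed control satisfies
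\[
E|M_T|^2\le C_\theta\,(J-\inf J)^\theta,\qquad 0<\theta<1 .
\]
The function $\rho$ does not depend on the data, and there is no relation between $k$ and $m$. A degenerate $\sigma$ is allowed if it is perturbed in the same way, and then a scalar Brownian motion is enough in all dimensions. When $\sigma$ does not depend on $x$, the data are smoother and the Hamiltonian has a unique locally Lipschitz minimizer, there is an optimal control adapted to $W$.

The exponent $1/2$ has a simple heuristic explanation. On a time interval of length $\tau$, the integral $\int\zeta\,dW$ has a part of size $\tau^{1/2+\beta}$ which the increment of $X$ does not reveal. A controller who reads the coin from this part gains an amount of order $\tau^{1/2+\beta}$, and waiting for it costs an amount of order $\tau$. The gain prevails when $\beta<1/2$.

Several ideas come from earlier work. The result is in the spirit of Harsanyi's purification theorem \cite{Ha}, where, however, the perturbation brings new random variables. We use the adjoint process of $Y$, known from the maximum principle \cite{Pe}, as a state variable. This is the device of Marcet and Marimon \cite{MM}, and related Legendre transforms appear in \cite{BET,Ca}. Our verification step adapts the representation of Lipschitz Hamiltonians by games \cite{ES}. Roughness of a path is used as a source of nondegeneracy by Hairer and Pillai \cite{HP}, and of regularization by Catellier and Gubinelli \cite{CG}.

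\section{Formulation of the problem}

The action space $K$ is a compact metric space. The following assumptions hold throughout.

\medskip
\Hy{1} The functions $b,h,l$ on $[0,T]\times\R^d\times\R^k\times K$ are bounded, Borel, continuous in $u$, and Lipschitz in $y$ uniformly in the other variables. The functions $\varphi,\psi,g$ are bounded and Lipschitz.

\Hy{2} The functions $\sigma$, $D_x\sigma$, $D_x^2\sigma$ are bounded and continuous on $[0,T]\times\R^d$, and $\zeta:[0,T]\to\R^{k\times m}$ is continuous.

\medskip
When a probability measure on $K$ is written in place of $u$, the function is integrated against it.

\begin{definition}
A \emph{relaxed control} is a system $\alpha=(\Omega,\F,\F_t,\mathbb P,q,W,X,Y,Z,M)$ with the following properties.

(1) The filtration satisfies the usual conditions and $W$ is an $(\F_t)$-Brownian motion.

(2) The process $q$ is progressively measurable, with values in the probability measures on $K$.

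(3) $X$ is continuous and adapted, $Y$ is c\`adl\`ag and adapted, and $Z$ is progressively measurable and square integrable. $M$ is a c\`adl\`ag square integrable martingale orthogonal to $W$, with $M_0=0$.

(4) Equation \eqref{FBSDE} holds with $q_t$ in place of $U_t$.

The control is \emph{strict} if $q_t=\delta_{U_t}$, $dt\otimes\mathbb P$-a.e., for a progressively measurable process $U$.
\end{definition}

The cost $J(\alpha)$ is \eqref{COST} with $q_t$ in place of $U_t$. A control is \emph{optimal} if it minimizes $J$ among all relaxed controls. As in \cite{BKMT}, the solution is part of the control, so \eqref{FBSDE} need not be well posed for each $U$.

\begin{remark}
Since $Y_t=E[\varphi(X_T)+\int_t^Th\,ds\mid\F_t]$, there is a constant $C$ such that every relaxed control satisfies
\begin{equation}\label{apriori}
|Y_t|\le C,\qquad E\int_0^T|Z_t|^2dt+E|M_T|^2\le C .
\end{equation}
Hence a uniformly small change of $\zeta$ changes $J$ by a uniformly small amount.
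\end{remark}

\begin{remark}
Put $\Xi_t=\int_0^t\zeta\,dW$. Integration by parts gives
\[
E\int_0^T\zeta:Z\,dt=E\Big[\Xi_T\cdot\varphi(X_T)+\int_0^T\Xi_t\cdot h\,dt\Big].
\]
Thus \eqref{COST} is a cost that does not involve $Z$, once $\Xi$ is added to the forward state.
\end{remark}

\textbf{Notations}
\begin{itemize}
\item $\jp{v}=(1+|v|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line.
\item $\xi=(x,p)$ is a point of $\R^d\times\R^k$, and $D=(D_x,D_p)$ is the derivative in $\xi$.
\item $\Sigma(t,\xi)=\Sigma(t,x)$ is the $(d+k)\times m$ matrix with upper block $\sigma(t,x)$ and lower block $\zeta(t)$.
\item For $0<\beta<1$ and $n\ge1$, $\rho^{\beta,n}(t)$ is the $n\times m$ matrix whose first column has the entries
\begin{equation}\label{rho}
\rho_i(t)=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ n)}2^{-\beta j}\sin\big(2^j(t-T/2)\big),\qquad i=1,\dots,n,
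\end{equation}
and whose other columns are zero. It is $\beta$-H\"older and vanishes at $T/2$.
\end{itemize}

\section{Control of decoupled FBSDEs: the need for $M$}

Take $d=k=m=1$, $K=[-1,1]$, $\sigma=1$, $b=\varphi=\psi=0$ and $x_0=0$, so that $X=W$. Fix $0\le t_0<t_1<T$. Choose a smooth $\vartheta\ge0$ that vanishes on $[0,t_1]$, with $\int_0^T\vartheta\,dt=1$, and a smooth compactly supported $\chi$ with $\chi(y)=y^2$ on $[-1,1]$. Let $A:[0,T]\to[0,1]$ be a $C^1$ function that vanishes on $[t_1,T]$ and equals $1$ exactly at $t_0$. Set
\begin{equation}\label{data}
h=\vartheta(t)u,\qquad l=A'(t)\chi(y),\qquad g=A(0)\chi(y).
\end{equation}
These data satisfy \Hy{1}, and they are smooth if $A$ is.

\begin{theorem}\label{neg}
The problem with data \eqref{data} has the following properties.

i) If $\zeta=0$ and $t_0>0$, optimal controls exist, and each of them has $|M_{t_0}-M_{t_0-}|=1$ a.s.

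ii) If $\zeta=0$ and $t_0=0$, there is no optimal relaxed control.

iii) Let $t_0>0$, $\beta\in(1/2,1)$ and $1<\kappa<\beta+1/2$, and choose $A$ with $1-A(t)\ge c|t-t_0|^\kappa$. If $|\zeta(t)|\le\varepsilon|t-t_0|^\beta$ on $[0,T]$ and $\varepsilon$ is small enough, then no control with continuous $M$ is optimal.
\end{theorem}

The problem amounts to choosing when a bounded martingale spends its variance, as in the games of Cardaliaguet and Rainer \cite{CR}. Indeed, for any relaxed control, $|Y|\le1$ and $Y$ is a martingale on $[0,t_1]$. Define a measure $\mu$ on $(0,t_1]$ by $\mu((s,t])=EY_t^2-EY_s^2$. Its mass is at most $1$, it dominates $EZ_t^2\,dt$, and $\mu(\{t\})=E|M_t-M_{t-}|^2$. Integration by parts gives
\begin{equation}\label{Jmu}
J(\alpha)=-\int_{(0,t_1]}A\,d\mu+E\int_0^T\zeta Z\,dt .
\end{equation}

\begin{lemma}\label{squeeze}
Let $I=(s,t]$ with $0\le s<t_0<t\le t_1$, and suppose that $\zeta^2/(1-A)$ is integrable. If $\alpha$ is optimal, then
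\[
\int_I(1-A)\,d\mu\le\int_I\frac{\zeta^2}{1-A}\,dr .
\]
\end{lemma}

\begin{proof}
We move all that happens during $I$ to the instant $t_0$. Put $\lambda(r)=s$ on $[s,t_0)$, $\lambda(r)=t$ on $[t_0,t]$, and $\lambda(r)=r$ elsewhere. Let $B$ be an independent Brownian motion, and take the augmented filtration generated by $(\F_{\lambda(r)})$ and $B$. Set $Y'_r=Y_{\lambda(r)}$, $q'_r=q_{\lambda(r)}$, $Z'=1_{I^c}Z$ and
\[
X'_r=W'_r=\int_0^{\lambda(r)}1_{I^c}\,dW+\int_0^r1_I\,dB,\qquad
M'_r=M_{\lambda(r)}+\int_0^{\lambda(r)}1_IZ\,dW .
\]
By L\'evy's theorem $W'$ is a Brownian motion, and $M'$ is orthogonal to it. Since $h=0$ on $[0,t_1]$, this is a relaxed control $\alpha'$. Its measure is obtained from $\mu$ by moving the mass of $I$ to $t_0$. By \eqref{Jmu}, the inequality $J(\alpha)\le J(\alpha')$ yields
\[
\int_I(1-A)\,d\mu\le-E\int_I\zeta Z\,dr\le\Big(\int_I\frac{\zeta^2}{1-A}\,dr\Big)^{1/2}\Big(\int_I(1-A)\,d\mu\Big)^{1/2}.\qedhere
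\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{neg}]
Let $\varsigma$ be a fair random sign, independent of $W$ and revealed at a time $s\in(0,t_1]$. The processes
\[
U_t=M_t=\varsigma1_{\{t\ge s\}},\qquad Y_t=M_t\int_t^T\vartheta\,dr,\qquad Z=0
\]
define a strict control with cost $-A(s)$.

Let $\zeta=0$. Then $\inf J=-1$ by \eqref{Jmu}, and a control is optimal exactly when $\mu=\delta_{t_0}$. This is impossible if $t_0=0$. If $t_0>0$ it holds for the above control with $s=t_0$, and it forces $Y_{t_0-}=0$ and $|Y_{t_0}|=1$. This proves i) and ii).

For iii), let $\alpha$ be optimal and put $I_\tau=(t_0-\tau,t_0+\tau]\cap(0,t_1]$. Lemma \ref{squeeze} gives
\[
\mu(I_\tau\setminus I_{\tau/2})\le C\tau^{-\kappa}\int_{I_\tau}\frac{\zeta^2}{1-A}\,dr\le C\varepsilon^2\tau^{2\beta+1-2\kappa}.
\]
The exponent is positive. Summing over $\tau=2^{-j}T$ we get $\mu((0,t_1]\setminus\{t_0\})\le C\varepsilon^2$. On the other hand $J(\alpha)\le-A(t_0)=-1$, so \eqref{Jmu} and \eqref{apriori} give $\mu((0,t_1])\ge1-C\varepsilon$. Hence $\mu(\{t_0\})>0$ for small $\varepsilon$.
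\end{proof}

\begin{remark}
The data in ii) satisfy the hypotheses of \cite[Theorem 3.3, arXiv version]{BKMT}. In the martingale formulation used there $X$ is a Brownian motion, and the Kunita--Watanabe decomposition gives a relaxed control in our sense. So that theorem does not hold as stated. The obstacle is that $Y_0$ is not continuous for the Meyer--Zheng topology. The controls above have $Y_0=0$, whereas their limit as $s\downarrow0$ has $Y_0=\varsigma$.
\end{remark}

\section{Control of coupled FBSDEs: the removal of $M$}

We return to the general system \eqref{FBSDE} and add the following assumption.

\medskip
\Hy{3} There are $c>0$ and $\nu\in[1/2,1)$ such that, for all $x$ and all $0\le s<t\le T$,
\[
\int_s^t\Sigma\Sigma^*(r,x)\,dr\ge c\,(t-s)^{2\nu}I_{d+k}.
\]

The matrix $\Sigma\Sigma^*$ may have rank one at every point. Corollary \ref{weier} below produces \Hy{3} by arbitrarily small perturbations. Our main theorem is the following.

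\begin{theorem}\label{main}
Assume \Hy{1}, \Hy{2} and \Hy{3}.

i) There is an optimal control which is strict, has $M=0$, and has a deterministic $Y_0$.

ii) For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that every relaxed control $\alpha$ satisfies
\[
E|M_T|^2\le C_\theta\,\big(J(\alpha)-\inf J\big)^\theta .
\]
In particular, every optimal relaxed control has $M=0$.
\end{theorem}

We shall construct a scalar function $w(t,x,p)$ whose gradient $\Phi=D_pw$ is $C^1$ in $(x,p)$. The optimal control will have $Y_t=\Phi(t,X_t,P_t)$ for a suitable process $P$. For any other control we choose $P$ so that $\Phi(t,X_t,P_t)$ follows $Y_t$, with an error bounded by the excess cost.

Let $S_{t,s}f(\xi)=Ef(\xi_s)$, where $d\xi_r=\Sigma(r,\xi_r)\,dW_r$ and $\xi_t=\xi$, and put
\[
Gf(t,\cdot)=\int_t^TS_{t,s}f(s,\cdot)\,ds .
\]
Both operators commute with translations in $p$. They are studied in the Appendix. The $p$-component of $\xi_s-\xi$ is Gaussian, so Lemma \ref{grad} gives, for every $N\ge0$,
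\begin{equation}\label{S1}
|f|\le\jp p^N\quad\Longrightarrow\quad|DS_{t,s}f|\le C_N(s-t)^{-\nu}\jp p^N .
\end{equation}
Since $\xi_T$ is Lipschitz in $\xi$ as an element of $L^2$, we also have, for locally Lipschitz $\phi$ and $t<T$,
\begin{equation}\label{S2}
|D\phi|\le\jp p\quad\Longrightarrow\quad|DS_{t,T}\phi|\le C\jp p .
\end{equation}
We call a process $\xi_t=(X_t,P_t)$, on any filtered space, \emph{admissible} if $\xi_0$ is bounded and
\begin{equation}\label{adm}
d\xi_t=\gamma_t\,dt+\Sigma(t,\xi_t)\,dW_t,\qquad|\gamma_t|\le\Lambda\jp{\xi_t},
\end{equation}
for a progressively measurable $\gamma$ and a constant $\Lambda$. All moments of $\sup_t|\xi_t|$ are then bounded in terms of $\Lambda$ and of the bound on $\xi_0$. Finally, for $\eta\in\R^d$, define
\[
F(t,\xi,\eta,y,u)=b(t,x,y,u)\cdot\eta+p\cdot h(t,x,y,u)+l(t,x,y,u),\qquad
\mathcal H(t,\xi,\eta,y)=\min_{u\in K}F(t,\xi,\eta,y,u).
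\]
Statements about derivatives refer to $t<T$.

\begin{lemma}\label{exist}
There is a continuous function $w$, of class $C^1$ in $\xi$, such that $|Dw|\le C\jp p$ and
\begin{equation}\label{mild}
w=S_{\cdot,T}(\psi+p\cdot\varphi)+Gf,\qquad f=\mathcal H(t,\xi,D_xw,D_pw).
\end{equation}
\end{lemma}

\begin{proof}
Let $w^0=S_{\cdot,T}(\psi+p\cdot\varphi)$, so that $|Dw^0|\le C\jp p$ by \eqref{S2}. Let $\mathcal K$ be the closed convex set of continuous maps $v:[0,T]\times\R^{d+k}\to\R^{d+k}$ with $|v|\le e^{\lambda(T-t)}\jp p$, under locally uniform convergence. For $v\in\mathcal K$ put $f_v=\mathcal H(t,\xi,Dw^0+v)$. Since $|\mathcal H|\le C(\jp p+|\eta|)$, estimate \eqref{S1} gives
\[
|DGf_v(t,\xi)|\le C\jp p\int_t^T(s-t)^{-\nu}e^{\lambda(T-s)}ds\le C\lambda^{\nu-1}e^{\lambda(T-t)}\jp p,
\]
with $C$ independent of $\lambda>0$. For large $\lambda$ the map $v\mapsto DGf_v$ therefore sends $\mathcal K$ into itself. By Lemma \ref{G} it is continuous and has relatively compact range. The Schauder--Tychonoff theorem gives a fixed point $v$, and we take $w=w^0+Gf_v$.
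\end{proof}

We fix such a $w$ and write $\Phi=D_pw$. There is a constant $L$ such that
\begin{equation}\label{Lip}
y\mapsto F(t,\xi,D_xw(t,\xi),y,u)\quad\text{is Lipschitz with constant }L\jp p .
\end{equation}

\begin{lemma}\label{second}
$Dw$ is locally Lipschitz in $p$, and $|D_pDw|\le C\jp p^N$ with $N=1/(1-\nu)$.
\end{lemma}

\begin{proof}
Let $v$ and $\tilde f$ be the difference quotients of $w$ and $f$ in a unit direction of the variable $p$, with step $\delta\in(0,1]$. By Lemma \ref{exist}, \eqref{Lip} and \eqref{S2}, uniformly in $\delta$,
\begin{equation}\label{three}
|v|\le C\jp p,\qquad|\tilde f|\le C\jp p(1+|Dv|),\qquad|DS_{t,T}v(T,\cdot)|\le C\jp p .
\end{equation}
The number $Q=\sup|Dv|/\jp p^N$ is finite, because $|Dv|\le C\jp p/\delta$. By translation invariance and \eqref{mild}, for $t<t'\le T$,
\[
v(t,\cdot)=S_{t,t'}v(t',\cdot)+\int_t^{t'}S_{t,s}\tilde f(s,\cdot)\,ds .
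\]
Fix $(t,\xi)$ and $\epsilon\in(0,1]$. Put $\tau=\epsilon\jp p^{-N}$ and $t'=\min(t+\tau,T)$, and differentiate at $\xi$ with $t'$ held fixed. If $t'<T$, the first term contributes at most $C\tau^{-\nu}\jp p=C\epsilon^{-\nu}\jp p^N$, by \eqref{S1}. If $t'=T$ the same bound follows from \eqref{three}. The integral contributes at most
\[
C\tau^{1-\nu}(1+Q)\jp p^{N+1}=C\epsilon^{1-\nu}(1+Q)\jp p^N .
\]
Thus $Q\le C\epsilon^{-\nu}+C\epsilon^{1-\nu}(1+Q)$. A small $\epsilon$ gives a bound on $Q$ that does not depend on $\delta$ or on the direction.
\end{proof}

By measurable selection there is a Borel function $\hat u(t,\xi)$ minimizing $F(t,\xi,D_xw,\Phi,\cdot)$. Write $\hat b(t,\xi)$ and $\hat h(t,\xi)$ for the values of $b$ and $h$ at $(t,x,\Phi(t,\xi),\hat u(t,\xi))$.

\begin{lemma}\label{Phi}
$\Phi$ is $C^1$ in $\xi$, and $D\Phi$ has polynomial growth uniformly in $t$. There is a Borel function $\hat a(t,\xi)$ with $|\hat a|\le L\jp p$ such that
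\begin{equation}\label{eqPhi}
\Phi=S_{\cdot,T}\varphi+G\big[\hat h+D_x\Phi\,\hat b+D_p\Phi\,\hat a\big].
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{second}, $f$ is locally Lipschitz in $p$, with $|D_pf|\le C\jp p^{N+1}$. Let $f'$ be any Borel function of polynomial growth such that, for each $(t,x)$, $f'=D_pf$ for almost every $p$. By Fubini's theorem and translation invariance, $Gf'(t,x,\cdot)$ is the distributional gradient of $Gf(t,x,\cdot)$. Both $Gf'$ and $D_pGf$ are continuous by Lemma \ref{G}, so they are equal. Hence $\Phi=S_{\cdot,T}\varphi+Gf'$, and the first assertion follows from \eqref{S2} and Lemmas \ref{grad} and \ref{G}. In particular $D_p\Phi$ is symmetric, and $D_xw$ is differentiable in $p$ with derivative $(D_x\Phi)^*$.

Consider a point $(t,\xi)$ at which $f$ is differentiable in $p$. For $e\in\R^k$ and $\xi'=(x,p+\delta e)$ we have
\[
f(t,\xi')\le F\big(t,\xi',D_xw(t,\xi'),\Phi(t,\xi'),\hat u(t,\xi)\big),
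\]
with equality at $\delta=0$. Subtract the values at $\delta=0$, divide by $\delta$ and let $\delta\downarrow0$. By \eqref{Lip}, the vector $R=D_pf-\hat h-D_x\Phi\,\hat b$ satisfies
\[
R\cdot e\le L\jp p\,|D_p\Phi\,e|\qquad\text{for all }e\in\R^k .
\]
So $R$ is orthogonal to the kernel of $D_p\Phi$. Put $\hat a=(D_p\Phi)^+R$, where $+$ denotes the Moore--Penrose inverse. Then $R=D_p\Phi\,\hat a$, and the choice $e=(D_p\Phi)^+\hat a$ gives $|\hat a|^2\le L\jp p|\hat a|$. At the remaining points put $\hat a=0$. By Rademacher's theorem the bracket in \eqref{eqPhi} is a possible choice of $f'$.
\end{proof}

\begin{lemma}\label{ident}
Let $\alpha$ be a relaxed control, and let $dP_t=a_t\,dt+\zeta(t)\,dW_t$ be such that $\xi_t=(X_t,P_t)$ is admissible. Put
\[
\cE_t=\Phi(t,\xi_t)-Y_t,\qquad F_t(y)=F(t,\xi_t,D_xw(t,\xi_t),y,q_t).
\]
Then
\begin{equation}\label{id1}
J(\alpha)=E\big[w(0,\xi_0)-P_0\cdot Y_0+g(Y_0)\big]+E\int_0^T\big(F_t(Y_t)-f(t,\xi_t)+a_t\cdot\cE_t\big)dt .
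\end{equation}
Moreover, for $0<\theta<1$,
\begin{equation}\label{id2}
E|M_T|^2+E\int_0^T|Z_t-(D\Phi\,\Sigma)(t,\xi_t)|^2dt\le C_\theta\Big(E\int_0^T|\cE_t|\,dt\Big)^\theta,
\end{equation}
where $C_\theta$ depends on $(\alpha,P)$ only through $\Lambda$ and the bound on $\xi_0$.
\end{lemma}

\begin{proof}
Write $b_t,h_t$ for the values of $b,h$ at $(t,X_t,Y_t,q_t)$. By Lemma \ref{Ito} and integration by parts, $w(t,\xi_t)-P_t\cdot Y_t$ has the drift
\[
-f+D_xw\cdot b_t+P_t\cdot h_t+a_t\cdot\cE_t-\zeta:Z_t .
\]
Its terminal value is $\psi(X_T)$. Its local martingale part is a martingale, by \eqref{apriori} and the moment bounds. Taking expectations gives \eqref{id1}.

By \eqref{eqPhi} and Lemma \ref{Ito}, $d\cE_t=\mu_t\,dt+(D\Phi\,\Sigma-Z_t)\,dW_t-dM_t$, where
\[
\mu_t=h_t-\hat h+D_x\Phi\,(b_t-\hat b)+D_p\Phi\,(a_t-\hat a).
\]
We have $\cE_T=0$, and $M$ is orthogonal to $W$. It\^o's formula for $|\cE_t|^2$ therefore bounds the left side of \eqref{id2} by
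\[
2E\int_0^T|\cE||\mu|\,dt\le2\Big(E\int_0^T|\cE|\,dt\Big)^\theta\Big(E\int_0^T|\cE||\mu|^{1/(1-\theta)}dt\Big)^{1-\theta}.
\]
The last factor is bounded, since $|\cE_t|+|\mu_t|$ is at most a fixed polynomial in $|\xi_t|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: a family of strict controls.} For $p\in\R^k$, Lemma \ref{weak} gives a weak solution of
\[
dX_t=\hat b(t,\xi_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad dP_t=\hat a(t,\xi_t)\,dt+\zeta(t)\,dW_t,\qquad\xi_0=(x_0,p).
\]
Set $U_t=\hat u(t,\xi_t)$, $Y_t=\Phi(t,\xi_t)$, $Z_t=(D\Phi\,\Sigma)(t,\xi_t)$ and $M=0$. By \eqref{eqPhi} and Lemma \ref{Ito}, $dY_t=-\hat h\,dt+Z_t\,dW_t$ and $Y_T=\varphi(X_T)$. So this is a strict control $\alpha^p$. The integrand in \eqref{id1} vanishes, and
\[
J(\alpha^p)=\Gamma(p):=w(0,x_0,p)-p\cdot\Phi(0,x_0,p)+g(\Phi(0,x_0,p)).
\]
Let $L_g>0$ be a Lipschitz constant of $g$. The continuous function $\Gamma$ attains its minimum $J^*$ on the ball $\{|p|\le L_g\}$, say at $p^*$.

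\emph{Step 2: the initial cost.} For $y\in\R^k$, let $\bar p(y)$ maximize $w(0,x_0,p)-p\cdot y$ on this ball, with $\bar p$ Borel. Put $y'=\Phi(0,x_0,\bar p(y))$. The first order condition gives $\bar p(y)\cdot(y'-y)=L_g|y'-y|$. Therefore
\begin{equation}\label{init}
w(0,x_0,\bar p(y))-\bar p(y)\cdot y+g(y)=\Gamma(\bar p(y))+L_g|y'-y|+g(y)-g(y')\ge J^* .
\end{equation}

\emph{Step 3: an arbitrary control.} Let $\alpha$ be a relaxed control and $\delta>0$. On its probability space solve
\[
dP_t=a_t\,dt+\zeta(t)\,dW_t,\qquad P_0=\bar p(Y_0),\qquad a_t=(L+1)\jp{P_t}\frac{\cE_t}{\max(\delta,|\cE_t|)},
\]
where $\cE_t=\Phi(t,X_t,P_t)-Y_t$. The drift has linear growth in $P_t$, and it is locally Lipschitz in $P_t$ by Lemma \ref{second}. So there is a unique adapted solution, and $(X,P)$ is admissible with constants independent of $\alpha$ and $\delta$. By \eqref{Lip} and the definition of $f$,
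\[
F_t(Y_t)\ge f(t,\xi_t)-L\jp{P_t}|\cE_t|,\qquad\text{while}\qquad a_t\cdot\cE_t\ge(L+1)\jp{P_t}(|\cE_t|-\delta).
\]
Now \eqref{id1} and \eqref{init} give
\[
J(\alpha)\ge J^*+E\int_0^T|\cE_t|\,dt-C\delta .
\]
As $\delta$ is arbitrary, $\inf J=J^*$ and $\alpha^{p^*}$ is optimal, which proves i). By \eqref{id2} we also get $E|M_T|^2\le C_\theta(J(\alpha)-J^*+C\delta)^\theta$. Letting $\delta\to0$ proves ii).
\end{proof}

\begin{corollary}\label{weier}
Assume \Hy{1} and \Hy{2}, and let $\sigma$ and $\zeta$ be $\beta'$-H\"older in $t$, uniformly in $x$. Let $0<\beta<\min(\beta',1/2)$ and $\varepsilon\ne0$. Then \Hy{3} holds with $\nu=1/2+\beta$, and so Theorem \ref{main} applies, in each of the following cases.

a) $\sigma\sigma^*\ge cI_d$, and $\zeta$ is replaced by $\zeta+\varepsilon\rho^{\beta,k}$.

b) $\sigma$ is possibly degenerate, and $\Sigma$ is replaced by $\Sigma+\varepsilon\rho^{\beta,d+k}$.
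\end{corollary}

\begin{proof}
Let $\tilde\Sigma$ be the new matrix and $e=(e',e'')$ a unit vector of $\R^d\times\R^k$. We must bound $\int_s^t|\tilde\Sigma^*e|^2dr$ from below. In case b), apply Lemma \ref{rough} to the first coordinate of $\tilde\Sigma^*e/\varepsilon$. In case a), there is $c_0>0$ such that $|\tilde\Sigma^*e|\ge c_0$ whenever $|e''|\le c_0$. For the other $e$, apply Lemma \ref{rough} to the first coordinate of $\tilde\Sigma^*e/(\varepsilon|e''|)$.
\end{proof}

The bound $1/2$ cannot be raised. For each $\beta\in(1/2,1)$, Theorem \ref{neg} iii) with $t_0=T/2$ gives a problem with $\sigma=1$ in which, for $\zeta=\varepsilon\rho^{\beta,1}$ and all small $\varepsilon$, no control with $M=0$ is optimal.

The next statement needs no perturbation and includes the case $\zeta=0$.

\begin{corollary}
Assume \Hy{1} and \Hy{2}. Suppose that $\sigma\sigma^*\ge cI_d$ and that $\sigma$ is H\"older in $t$, uniformly in $x$. Then the infimum of $J$ over the strict controls with $M=0$ equals its infimum over all relaxed controls.
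\end{corollary}

\begin{proof}
By Corollary \ref{weier} a), applied to smooth approximations of $\zeta$, the price $\zeta$ is a uniform limit of prices for which \Hy{3} holds. The set of controls does not depend on the price, and the costs converge uniformly by \eqref{apriori}. It remains to apply Theorem \ref{main} i).
\end{proof}

To obtain controls adapted to the Brownian motion we use one more assumption.

\medskip
\Hy{4} $\sigma$ does not depend on $x$, and $\varphi,\psi$ have Lipschitz gradients. The functions $b,h,l$ are differentiable in $y$, and they and their $y$-derivatives are Lipschitz in $(x,y,u)$, uniformly in $t$. The function $F(t,\xi,\eta,y,\cdot)$ has a unique minimizer, which is locally Lipschitz in $(\xi,\eta,y)$, uniformly in $t$.

\medskip
The conditions on $b,h,l$ and $F$ hold, for example, if $K$ is a convex subset of a Euclidean space, $b,h,l$ have bounded first and second derivatives in $(x,y,u)$, $b$ and $h$ are affine in $u$, and $D_u^2l\ge cI$. No convexity in $(x,y)$ is required.

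\begin{corollary}
Assume \Hy{1}--\Hy{4}. Then every optimal relaxed control is strict, and is adapted, up to null sets, to the filtration generated by $Y_0$ and $W$. In particular the control of Theorem \ref{main} i) is adapted to the Brownian filtration.
\end{corollary}

\begin{proof}
The operators $S_{t,s}$ now commute with translations in $x$ as well, and \eqref{three} holds for difference quotients in $x$. The proof of Lemma \ref{second} then shows that $Dw$ is locally Lipschitz in $\xi$, uniformly in $t$. The same is therefore true of $\hat u$, $\hat b$ and $a^*=D_yF(t,\xi,D_xw,\Phi,\hat u)$.

Let $\alpha$ be optimal. Repeat Step 3 with
\[
a_t=\cE_t+\int_0^1D_yF_t(Y_t+\lambda\cE_t)\,d\lambda,
\]
which is again locally Lipschitz and of linear growth in $P_t$. By \eqref{id1} and \eqref{init},
\[
0\ge E\int_0^T\Big(\big[F_t(\Phi(t,\xi_t))-f(t,\xi_t)\big]+|\cE_t|^2\Big)dt .
\]
The bracket is nonnegative. Hence $\cE_t=0$, $q_t=\delta_{\hat u(t,\xi_t)}$ and $a_t=a^*(t,\xi_t)$ almost everywhere. So $\xi$ solves the SDE with locally Lipschitz drift $(\hat b,a^*)$, diffusion matrix $\Sigma$ and initial value $(x_0,\bar p(Y_0))$. It is therefore adapted to the filtration generated by $Y_0$ and $W$. So are $q$ and $Y_t=\Phi(t,\xi_t)$, and so is $Z$ by \eqref{id2}.
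\end{proof}

\section{Conclusion}

An optimal control of an FBSDE may need the orthogonal martingale, even with smooth data and nondegenerate noise. Under the assumptions of Corollary \ref{weier} a), an arbitrarily small Weierstrass price on $Z$ with exponent below $1/2$ removes it, and also restores the existence of a strict optimal control. Exponents above $1/2$ do not suffice. We have not treated the exponent $1/2$ itself, or diffusion coefficients that depend on $Y$ or on the control. We also do not know whether a small change of $l(t,x,y,u)$ alone can have the same effect.

\section{Appendix}

Lemmas \ref{grad}--\ref{weak} are proved under \Hy{2} and \Hy{3}. Let $\mathcal B$ denote the Borel functions of $\xi$, or of $(t,\xi)$, that are bounded by a polynomial in $|\xi|$. We say that $f_i\to f$ in $\mathcal B$ if the convergence is pointwise, with a common polynomial bound. By the monotone class theorem and truncation, a linear subspace of $\mathcal B$ that contains $C_c^\infty$ and is closed under this convergence equals $\mathcal B$.

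The first proof uses the Bismut--Elworthy--Li integration by parts \cite{EL}. The direction of integration is built on shrinking time intervals, as in the null controllability method of Lebeau and Robbiano \cite{LR}.

\begin{lemma}\label{grad}
For $f\in\mathcal B$, the functions $S_{t,s}f$ and $DS_{t,s}f$ exist and are continuous in $(t,\xi)\in[0,s)\times\R^{d+k}$, and
\begin{equation}\label{BEL}
|DS_{t,s}f|\le C(s-t)^{-\nu}\,(S_{t,s}f^2)^{1/2}.
\end{equation}
If $f_i\to f$ in $\mathcal B$, both functions converge locally uniformly on this set.
\end{lemma}

\begin{proof}
First let $f\in C_c^\infty$. Under \Hy{2}, $V(r,\cdot)=S_{r,s}f$ is a $C^{1,2}$ solution of the backward Kolmogorov equation, with bounded derivatives \cite[Chapter 5]{Fr}. Let $\xi_r$ be the diffusion started at $(t,\xi)$, and let $\mathcal J_r$ be its Jacobian, which is invertible. Given a unit vector $e$ and a square integrable, progressively measurable $v$, put
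\[
\eta_r=\mathcal J_r\Big(e-\int_t^r\mathcal J_{r'}^{-1}\Sigma(r',\xi_{r'})v_{r'}\,dr'\Big).
\]
Then $d\eta_r=D\Sigma(r,\xi_r)[\eta_r]\,dW_r-\Sigma(r,\xi_r)v_r\,dr$. The process $DV(r,\xi_r)\mathcal J_r$ is a martingale, and $f(\xi_s)=V(t,\xi)+\int_t^sDV\,\Sigma\,dW$. These two facts give
\begin{equation}\label{ibp}
DS_{t,s}f(\xi)\,e=E\big[Df(\xi_s)\eta_s\big]+E\Big[f(\xi_s)\int_t^sv\cdot dW\Big].
\end{equation}

We construct $v$, independent of $f$, such that $\eta_s=0$. Let $t_j=s-2^{-j}(s-t)$, $I_j=[t_j,t_{j+1})$ and $\tau_j=|I_j|$. On $I_j$ define recursively
\[
v_r=\Sigma^*(r,\xi_{t_j})\,Q_j^{-1}\eta_{t_j},\qquad Q_j=\int_{I_j}\Sigma\Sigma^*(r,\xi_{t_j})\,dr .
\]
On $I_j$ the process $v$ is $\F_{t_j}$-measurable. By construction and \Hy{3},
\[
\int_{I_j}\Sigma(r,\xi_{t_j})v_r\,dr=\eta_{t_j},\qquad\int_{I_j}|v_r|^2dr=\eta_{t_j}\cdot Q_j^{-1}\eta_{t_j}\le C\tau_j^{-2\nu}|\eta_{t_j}|^2 .
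\]
Put $m_j=E|\eta_{t_j}|^2$. Gronwall's lemma and $\nu\ge1/2$ give $\sup_{r\in I_j}E|\eta_r|^2\le C\tau_j^{1-2\nu}m_j$. Moreover
\[
\eta_{t_{j+1}}=\int_{I_j}D\Sigma(r,\xi_r)[\eta_r]\,dW_r-\int_{I_j}\big(\Sigma(r,\xi_r)-\Sigma(r,\xi_{t_j})\big)v_r\,dr .
\]
Each term has second moment at most $C\tau_j^{2-2\nu}m_j$. For the second term, use the Cauchy--Schwarz inequality and $E[\int_{I_j}|\xi_r-\xi_{t_j}|^2dr\mid\F_{t_j}]\le C\tau_j^2$. Thus
\[
m_{j+1}\le C\,2^{-2(1-\nu)j}m_j,\qquad m_0=1 .
\]
Since $\nu<1$, the sequence $m_j$ decays faster than any geometric sequence, uniformly in $t,s,\xi,e$. Hence
\[
E\int_t^s|v|^2dr\le C(s-t)^{-2\nu}\sum_j4^{\nu j}m_j\le C(s-t)^{-2\nu},
\]
and $\eta_s=0$ by continuity. Now \eqref{ibp} becomes
\begin{equation}\label{ibp2}
DS_{t,s}f(\xi)\,e=E\Big[f(\xi_s)\int_t^sv\cdot dW\Big],
\end{equation}
which implies \eqref{BEL} for smooth $f$.

In particular the law of $\xi_s$ is Lipschitz in $\xi$ in total variation. So for bounded Borel $f$, the function $S_{r,s}f$ is Lipschitz with constant $C(s-r)^{-\nu}\|f\|_\infty$. If $f_i\to0$ boundedly and pointwise, then $S_{r,s}f_i\to0$ locally uniformly for each $r<s$. Writing $S_{t,s}=S_{t,r}S_{r,s}$, we see that the convergence is locally uniform in $(t,\xi)\in[0,s)\times\R^{d+k}$. By truncation and the moment bounds, this remains true when $f_i\to0$ in $\mathcal B$.

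Apply this to $(f_i-f)^2$, where $f_i\to f$ in $\mathcal B$. It shows that $S_{t,s}f_i$ and the right side of \eqref{ibp2} converge locally uniformly. The space of functions for which the continuity assertion and \eqref{ibp2} hold is therefore closed in $\mathcal B$, and so equals $\mathcal B$.
\end{proof}

\begin{lemma}\label{G}
For $f\in\mathcal B$, the functions $Gf$ and $DGf$ belong to $\mathcal B$ and are continuous on $[0,T]\times\R^{d+k}$. If the $f_i$ have a common polynomial bound, then $(DGf_i)$ is relatively compact for locally uniform convergence. If $f_i\to f$ in $\mathcal B$, then $Gf_i\to Gf$ in $\mathcal B$, and $DGf_i\to DGf$ both in $\mathcal B$ and locally uniformly.
\end{lemma}

\begin{proof}
The singularity in \eqref{BEL} is uniformly integrable in $s$. With Lemma \ref{grad}, this gives the first assertion and the convergences in $\mathcal B$.

For compactness, note that the functions $Gf_i(r,\cdot)$ are locally Lipschitz uniformly in $i$. Along a subsequence they converge in $\mathcal B$ for every rational $r\in[0,T]$. Fix $\delta>0$ and let $\xi$ range over a bounded set. For $t>T-2\delta$ we have $DGf_i=O(\delta^{1-\nu})$. For the other $t$ choose $r\in[t+\delta,t+2\delta]$ from a fixed finite set of rationals. Then
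\[
DGf_i(t,\cdot)=DS_{t,r}\big[Gf_i(r,\cdot)\big]+O(\delta^{1-\nu}),
\]
and the first term converges uniformly by Lemma \ref{grad}. So the subsequence is locally uniformly Cauchy. Compactness and pointwise convergence give the last assertion.
\end{proof}

\begin{lemma}\label{Ito}
Let $V=S_{\cdot,T}\phi+Gf$, where $f\in\mathcal B$ and $\phi$ is locally Lipschitz with $|D\phi|\le C\jp p$. For every admissible process \eqref{adm} we have, on $[0,T]$,
\[
dV(t,\xi_t)=\big(DV(t,\xi_t)\gamma_t-f(t,\xi_t)\big)dt+(DV\,\Sigma)(t,\xi_t)\,dW_t .
\]
\end{lemma}

\begin{proof}
For $\phi,f\in C_c^\infty$ this is It\^o's formula combined with the Kolmogorov equation. On $[0,r]$ with $r<T$, the identity is stable under convergence of $\phi$ and $f$ in $\mathcal B$, by Lemmas \ref{grad} and \ref{G} and dominated convergence. So it holds there for all $\phi,f\in\mathcal B$. For the given $\phi$, the function $V$ is continuous up to $T$, and $DV$ has polynomial growth uniformly in $t$ by \eqref{S2}. We may therefore let $r\uparrow T$.
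\end{proof}

The next proof follows Krylov's scheme for measurable coefficients \cite[Chapter 2]{Kr}, with Lemma \ref{Ito} in place of his estimate.

\begin{lemma}\label{weak}
Let $\gamma(t,\xi)$ be Borel with $|\gamma|\le\Lambda\jp\xi$. For each starting point $\xi_0$, the equation $d\xi_t=\gamma(t,\xi_t)\,dt+\Sigma(t,\xi_t)\,dW_t$ has a weak solution.
\end{lemma}

\begin{proof}
Let $\|f\|_*=\sup E\int_0^T|f(t,\xi_t)|\,dt$, the supremum being over the admissible processes that start at $\xi_0$ and have constant $\Lambda$. For such a process, with drift $\gamma_t$, Lemma \ref{Ito} gives
\[
E\int_0^T|f(t,\xi_t)|\,dt=(G|f|)(0,\xi_0)+E\int_0^T(DG|f|)(t,\xi_t)\gamma_t\,dt .
\]
By Lemma \ref{G} and the moment bounds, $f_i\to0$ in $\mathcal B$ implies $\|f_i\|_*\to0$. Hence $C_c^\infty$ is dense in $\mathcal B$ for this seminorm. Approximate $\gamma$ in this way and project the values onto the ball of radius $\Lambda\jp\xi$. We obtain bounded Lipschitz functions $\gamma^i$ with $|\gamma^i|\le\Lambda\jp\xi$ and $\|\gamma^i-\gamma\|_*\to0$.

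Let $\xi^i$ solve the equation with drift $\gamma^i$, and put $B^i_t=\int_0^t\gamma^i(s,\xi^i_s)\,ds$. By Kolmogorov's criterion, $(\xi^i,B^i,W)$ converges in law along a subsequence, to some $(\xi,B,W)$. Since $\Sigma$ is bounded and continuous, $W$ is a Brownian motion in the filtration of this triple and $\xi=\xi_0+B+\int\Sigma(s,\xi_s)\,dW_s$. The inequality $|B_t-B_s|\le\Lambda\int_s^t\jp{\xi_r}dr$ passes to the limit, so $\xi$ is admissible with constant $\Lambda$. For fixed $j$ and $t$,
\[
E\Big|B_t-\int_0^t\gamma^j(s,\xi_s)\,ds\Big|\le\liminf_i\|\gamma^i-\gamma^j\|_*=\|\gamma-\gamma^j\|_* .
\]
It follows that $E|B_t-\int_0^t\gamma(s,\xi_s)\,ds|\le2\|\gamma-\gamma^j\|_*$, which tends to $0$.
\end{proof}

\begin{lemma}\label{rough}
Let $0<\beta<\beta'\le1$, $n\ge1$ and $\Lambda>0$, and let the $\rho_i$ be given by \eqref{rho}. There is $c>0$ such that
\[
\int_s^t\Big|\sum_{i=1}^ne_i\rho_i(r)+f(r)\Big|^2dr\ge c\,(t-s)^{1+2\beta}
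\]
for all $0\le s<t\le T$, all unit vectors $e\in\R^n$, and all $f$ with $\beta'$-H\"older seminorm at most $\Lambda$.
\end{lemma}

\begin{proof}
Call $\Psi$ the function inside the absolute value, and choose $i$ with $|e_i|\ge n^{-1/2}$. Let $j_0\ge1$ be the least integer with $2\pi2^{-j_0}\le t-s$, and put $I=[s,s+2\pi2^{-j_0}]$. Then $|I|\ge c(t-s)$. For an integer $j_1\ge1$, choose $j\equiv i\pmod n$ with $j_0+j_1<j\le j_0+j_1+n$, and let $\phi(r)=\sin(2^j(r-T/2))$.

The terms of the series with index at least $j_0$ and different from $j$ are orthogonal to $\phi$ on $I$. The sum of the terms with index below $j_0$ is Lipschitz with constant $C2^{(1-\beta)j_0}$. Since $\phi$ has mean zero over each of its periods,
\[
\frac1{|I|}\Big|\int_I\Psi\phi\,dr\Big|\ge2^{-\beta j}\Big(\frac1{2\sqrt n}-C2^{-(1-\beta)j_1}-C\Lambda2^{-(\beta'-\beta)j_1}\Big).
\]
Fix $j_1$ so that the bracket is at least $1/(4\sqrt n)$. The Cauchy--Schwarz inequality gives $\int_I\Psi^2dr\ge c|I|2^{-2\beta j}\ge c(t-s)^{1+2\beta}$.
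\end{proof}

\end{document}
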